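# The Exact Inertial Bound for a Two-Step Forward–Backward Algorithm with Line Search for Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chumpungam, Sarnmeta and Suantai proved weak convergence of an inertial two-step forward–backward algorithm with line search. They assumed summable inertial parameters, step sizes bounded away from zero, and a gradient that is uniformly continuous on bounded sets, and they asked how far summability can be weakened. We determine the exact admissible bound and remove the other two hypotheses. Consider a solvable convex problem in a Hilbert space whose smooth part has a continuous gradient. For a line search tolerance $0<\delta<\sqrt3-\frac32$, let $\beta_*\in(0,1)$ solve $(\frac34-3\delta-\delta^2)(1-\beta)^2=\beta(1+\beta)$. The iterates converge weakly to a solution for every inertial sequence that eventually lies in $[0,\beta_*]$. For every constant parameter in $(\beta_*,1)$, they cycle on some finite-dimensional problem with a Lipschitz gradient. In the convergent range, the objective error is $o(1/n)$ if the step sizes are bounded away from zero. If each line search starts from the previous step size, weak convergence holds for every constant parameter in $[0,1)$ and for the parameters $(n-1)/(n+a)$, $a>2$, again with a merely continuous gradient.

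**Keywords:** convex minimization problems; forward–backward algorithm; line search; inertial technique; weak convergence; periodic orbit

## 1. Introduction

Many models in data classification and image restoration minimize a smooth loss plus a nonsmooth penalty. They have the form

$$\min_{x\in H}\ F(x):=f(x)+g(x),\tag{1}$$

where $H$ is a real Hilbert space and $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. The forward–backward algorithm solves (1) by iterating the maps

$$J_\alpha x:=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)),\qquad\alpha>0.$$

Inertial methods, such as FISTA [2], apply these maps at the extrapolated points $x_n+\beta_n(x_n-x_{n-1})$.

For a Lipschitz gradient and a fixed step size, convergence of the iterates with $\beta_n\to1$ was proved by Chambolle and Dossal [3] and by Attouch and Cabot [4]. The critical parameters were settled by Jang and Ryu [5] and by Boţ, Fadili and Nguyen [6]. Bonettini, Porta and Ruggiero [7] allowed nonincreasing backtracked steps, also for a Lipschitz gradient.

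Bello Cruz and Nghia [8] used a line search to replace Lipschitz continuity by uniform continuity on bounded sets; see also Salzo [9]. The recent line search of Atenas et al. [10] for monotone inclusions still requires either uniform continuity on weakly compact sets or step sizes bounded away from zero.

Building on Kankam et al. [11], Chumpungam, Sarnmeta and Suantai [1] combined inertia with two forward–backward steps and a line search of tolerance $\delta<\frac18$. Their main theorem [1, Theorem 1] gives weak convergence when (1) is solvable, $\operatorname{dom}g$ is closed, $\nabla f$ is bounded and uniformly continuous on bounded subsets of $\operatorname{dom}g$, and the step sizes $\gamma_n$ and inertial parameters $\beta_n\ge0$ satisfy

$$\text{C1. }\inf_n\gamma_n>0,\qquad\qquad\text{C2. }\sum_n\beta_n<+\infty.$$

They ask for a weaker condition than C2. We answer this question under the following assumption, where $C$ is the closure of $\operatorname{dom}g$.

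**Assumption 1.** The function $f$ is finite and differentiable on an open set containing $C$, and $\nabla f$ is continuous on $C$. The solution set $S_*$ of (1) is nonempty.

This allows, for example, $f(x)=\sum_{k\geq1}x_k^{2k}$ on $\ell^2$, whose gradient is unbounded on the unit ball. Put

$$c:=\tfrac34-3\delta-\delta^2,\qquad\delta_*:=\sqrt3-\tfrac32\approx0.232.$$

For $0<\delta<\delta_*$ we have $0<c<\frac34$, and we define

$$\beta_*:=\frac{2c}{1+2c+\sqrt{1+8c}}\in(0,\tfrac13),\qquad\text{so that}\qquad c(1-\beta_*)^2=\beta_*(1+\beta_*).\tag{2}$$

Under Assumption 1 and for $0<\delta<\delta_*$, we prove the following.

- The unmodified algorithm of [1] converges weakly whenever $0\le\beta_n\le\beta_*$ for all large $n$ (Theorem 1). Neither C1 nor monotonicity of $\{\beta_n\}$ is needed. If C1 also holds, the objective error is $o(1/n)$ (Theorem 2).
- If each line search starts from the previous step size, weak convergence holds whenever $\limsup\beta_n<1$, and also for a class of parameters tending to $1$ (Theorem 3).
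- For the unmodified algorithm, $\beta_*$ cannot be increased, even for finite-dimensional problems with a Lipschitz gradient on which C1 holds (Theorem 4).

Conditions of the form (2) go back to the bound $\frac13$ of Alvarez and Attouch [12] for monotone inclusions; see also [13]. The weights $t_n$ and the velocity estimates in Theorem 3 follow [3,4]. Comparison with an earlier iterate, used in Theorem 2, is a standard device for last-iterate bounds [14]. Cycles obtained by convex interpolation are studied in [15], and slowly turning curves on a sphere appear in the counterexamples of Hundal [16] and of Bauschke and Tung [17]. What we add is the optimal constant $c$, an argument that identifies weak cluster points without uniform continuity, and a cycle whose step sizes are selected by the line search itself.

Section 2 recalls the algorithm and some standard tools. Section 3 contains the four theorems. Section 4 specializes them to the models treated in [1], and Section 5 concludes.

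## 2. Preliminaries

We write $F_*=\min F$, $P_C$ for the metric projection onto $C$, and $r_\pm=\max\{\pm r,0\}$. A step size $\alpha>0$ is *accepted* at $y\in C$ if the points $z=J_\alpha y$ and $x=J_\alpha z$ satisfy

$$\alpha\big(\|\nabla f(z)-\nabla f(y)\|+\|\nabla f(x)-\nabla f(z)\|\big)\le2\delta\big(\|z-y\|+\|x-z\|\big).\tag{3}$$

Otherwise it is *rejected*. The following procedure is Line Search 3 of [1].

**Algorithm 1.** $\mathrm{LS}(y,\sigma,\theta,\delta)$.

Given $y\in C$, $\sigma>0$, $\theta\in(0,1)$ and $\delta>0$, output the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ that is accepted at $y$.

**Algorithm 2.** Given $x_0,x_1\in\operatorname{dom}g$, $\beta_n\ge0$, and $\sigma,\theta,\delta$ as above, compute for $n\ge1$

$$\hat x_n=x_n+\beta_n(x_n-x_{n-1}),\quad y_n=P_C\hat x_n,\quad z_n=J_{\gamma_n}y_n,\quad x_{n+1}=J_{\gamma_n}z_n,$$

using one of two rules:

- the *restarted rule* $\gamma_n=\mathrm{LS}(y_n,\sigma,\theta,\delta)$;
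- the *warm-started rule* $\gamma_n=\mathrm{LS}(y_n,\gamma_{n-1},\theta,\delta)$, with $\gamma_0=\sigma$.

The restarted rule gives Algorithm 9 of [1]. The warm-started rule is the variant mentioned in [1, Remark 1].

We need two standard lemmas.

**Lemma 1** ([18])**.** Let $g$ be proper, lower semicontinuous and convex. Then the graph of $\partial g$ is closed, $\operatorname{prox}_{\alpha g}$ is nonexpansive, and $z=\operatorname{prox}_{\alpha g}v$ if and only if $v-z\in\alpha\partial g(z)$. If $v$ lies in the closure of $\operatorname{dom}g$, then $\operatorname{prox}_{\alpha g}v\to v$ as $\alpha\downarrow0$.

**Lemma 2** (Opial; see [18])**.** Let $\Omega\subseteq H$ be nonempty. If $\lim\|x_n-p\|$ exists for each $p\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.

The counterexample uses the Jacobi functions $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ of modulus $k\in(0,1)$ [19, Chapter 22]. The half-period $T$ of $\operatorname{cn}$ takes every value in $(\pi,\infty)$ as $k$ varies. We have $\operatorname{dn}>0$ and

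$$\operatorname{sn}^2+\operatorname{cn}^2=\operatorname{dn}^2+k^2\operatorname{sn}^2=1,\quad\operatorname{sn}'=\operatorname{cn}\operatorname{dn},\quad\operatorname{cn}'=-\operatorname{sn}\operatorname{dn},\quad\operatorname{dn}'=-k^2\operatorname{sn}\operatorname{cn}.$$

These identities give

$$|\operatorname{cn}|\le\operatorname{dn},\qquad|\operatorname{cn}'|\le\operatorname{dn},\qquad|\operatorname{cn}''|\le\operatorname{dn},\qquad|\operatorname{dn}'|\le\operatorname{dn}.\tag{4}$$

On $[0,T/2]$ we have $\operatorname{cn}\ge0$, hence $\operatorname{sn}'\ge1-\operatorname{sn}^2$ and $\operatorname{sn}\ge\tanh$. Since $\operatorname{sn}(T-u)=\operatorname{sn}u$ and $\operatorname{cn}\le0$ on $[T/2,3T/2]$, it follows that

$$\operatorname{sn}u\ge\tanh(\min\{u,T-u\})\ \text{ on }[0,T],\qquad\operatorname{cn}u\le\frac1{\cosh u}\ \text{ on }[0,3T/2].\tag{5}$$

Finally, $\operatorname{cn}s=\sum_{j\text{ odd}}A_j\cos(j\pi s/T)$ with positive, geometrically decaying coefficients. Hence the curve

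$$w(s):=\big(\sqrt{A_j}\cos(j\pi s/T),\ \sqrt{A_j}\sin(j\pi s/T)\big)_{j=1,3,5,\dots}\in\ell^2$$

satisfies

$$\langle w(s),w(s')\rangle=\operatorname{cn}(s-s'),\quad w(s+T)=-w(s),\quad\|w\|=\|w'\|=1,\quad\|w''\|^2=1+4k^2\le5.\tag{6}$$

## 3. Main Results

In Sections 3.1–3.3, Assumption 1 holds and $0<\delta<\delta_*$.

### 3.1. Weak Convergence

We begin with two properties of the line search.

**Lemma 3.** Suppose that $y_k\in C$, $y_k\to\bar y$ strongly, $\alpha_k\to0$, and $\alpha_k$ is rejected at $y_k$ for every $k$. Then $\bar y\in S_*$. Moreover, Algorithm 1 always terminates.

**Proof.** Put $z_k=J_{\alpha_k}y_k$ and $x_k=J_{\alpha_k}z_k$. Since

$$\|z_k-\operatorname{prox}_{\alpha_kg}\bar y\|\le\|y_k-\bar y\|+\alpha_k\|\nabla f(y_k)\|\to0,$$

Lemma 1 gives $z_k\to\bar y$. In the same way, $x_k\to\bar y$. The failure of (3) and the continuity of $\nabla f$ at $\bar y$ now give $\|z_k-y_k\|/\alpha_k\to0$. Therefore

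$$\partial F(z_k)\ni\frac{y_k-z_k}{\alpha_k}+\nabla f(z_k)-\nabla f(y_k)\to0,$$

and $0\in\partial F(\bar y)$.

Applied to a constant sequence, this shows that the line search terminates at every $y\notin S_*$. If $y\in S_*$, then $J_\alpha y=y$ and every $\alpha$ is accepted. $\square$

**Lemma 4.** If $\alpha$ is accepted at $y\in C$ and $x=J_\alpha J_\alpha y$, then, for all $p\in\operatorname{dom}g$,

$$\|y-p\|^2-\|x-p\|^2\ge c\|x-y\|^2+4\alpha\,(F(x)-F(p)).\tag{7}$$

**Proof.** Let $v\in C$ and $v^+=J_\alpha v$. By Lemma 1 and convexity,

$$g(p)\ge g(v^+)+\langle\alpha^{-1}(v-v^+)-\nabla f(v),\,p-v^+\rangle,$$
$$f(p)\ge f(v^+)+\langle\nabla f(v^+),v-v^+\rangle+\langle\nabla f(v),p-v\rangle.$$

Adding these inequalities, we obtain

$$\|v-p\|^2-\|v^+-p\|^2\ge\|v-v^+\|^2+2\alpha(F(v^+)-F(p))-2\alpha\|\nabla f(v^+)-\nabla f(v)\|\,\|v^+-v\|.\tag{8}$$

Put $z=J_\alpha y$, $s=\|z-y\|$, $t=\|x-z\|$, $a=\alpha\|\nabla f(z)-\nabla f(y)\|$ and $a'=\alpha\|\nabla f(x)-\nabla f(z)\|$. We add (8) for the three pairs $(y,p)$, $(z,p)$ and $(z,z)$:

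$$\|y-p\|^2-\|x-p\|^2\ge s^2+3t^2-2as-4a't+4\alpha(F(x)-F(p)).$$

By (3), $2as+4a't\le4\delta(s+t)\max\{s,2t\}$. If $s+t=1$, then

$$s^2+3t^2-4\delta s=c+(2s-\tfrac32-\delta)^2,$$
$$s^2+3t^2-8\delta t=c+\delta(1-3\delta)+(2t-\tfrac12-2\delta)^2,$$

and both expressions are at least $c$. By homogeneity, $s^2+3t^2-2as-4a't\ge c(s+t)^2\ge c\|x-y\|^2$. $\square$

For a sequence generated by Algorithm 2, write $\Delta_n=x_n-x_{n-1}$ and $e_n=F(x_n)-F_*$. We use weights $t_n\ge1$ and points $u_n$ such that

$$t_n=1+\beta_nt_{n+1},\qquad u_n:=x_n+(t_n-1)\Delta_n.\tag{9}$$

If $\beta_n\le b<1$ for all $n$, we take $t_n=1+\sum_{k\ge n}\prod_{i=n}^k\beta_i$, so that $t_n\le1/(1-b)$. Define

$$\Phi_n(p):=\|u_n-p\|^2-t_n(t_n-1)\|\Delta_n\|^2=t_n\|x_n-p\|^2-(t_n-1)\|x_{n-1}-p\|^2.$$

From (9) and the identity

$$\|\hat x_n-p\|^2=(1+\beta_n)\|x_n-p\|^2-\beta_n\|x_{n-1}-p\|^2+\beta_n(1+\beta_n)\|\Delta_n\|^2,$$

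we obtain

$$\Phi_{n+1}(p)-\Phi_n(p)=t_{n+1}\big(\|x_{n+1}-p\|^2-\|\hat x_n-p\|^2+\beta_n(1+\beta_n)\|\Delta_n\|^2\big).\tag{10}$$

The next lemma replaces both C1 and uniform continuity. It uses an energy inequality at earlier iterates as well as at solutions.

**Lemma 5.** Let $\{x_n\}$ be generated with either rule and $\beta_n\in[0,1]$. Suppose that $t_n\Delta_n\to0$ and that there are real numbers $r_n\to0$ such that, for all $n$ and all $p\in\operatorname{dom}g$,

$$\|u_{n+1}-p\|^2+r_{n+1}+4\gamma_nt_{n+1}(F(x_{n+1})-F(p))\le\|u_n-p\|^2+r_n.\tag{11}$$

Then $\{x_n\}$ converges weakly to a point of $S_*$.

**Proof.** Put $\lambda_n=4\gamma_nt_{n+1}$. We have $u_n-x_n\to0$ and $\|y_n-x_n\|\le\|\Delta_n\|\to0$. For $p\in S_*$, inequality (11) shows that $\lim\|x_n-p\|$ exists and that $\sum\lambda_ne_{n+1}<\infty$. Summing (11) with $p=x_m$ gives, for $n\ge m$,

$$\|u_n-x_m\|^2\le\varepsilon_m+\sum_{k=m}^{n-1}\lambda_k(F(x_m)-F(x_{k+1})),\tag{12}$$

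where $\varepsilon_m:=\|u_m-x_m\|^2+2\sup_{k\ge m}|r_k|\to0$.

*Case 1: $\sum\lambda_n=\infty$.* Then $\liminf F(x_n)=F_*$. Fix $\ell>F_*$. For large $n$, let $m(n)$ be the largest $m\le n$ with $F(x_m)\le\ell$; thus $m(n)\to\infty$. For $m=m(n)$, every term of the sum in (12) is negative, and hence $x_n-x_{m(n)}\to0$. Every weak cluster point of $\{x_n\}$ therefore lies in the weakly closed set $\{F\le\ell\}$. Since $\ell>F_*$ is arbitrary, Lemma 2 applies with $\Omega=S_*$.

*Case 2: $\sum\lambda_n<\infty$.* Since $F$ is bounded below, there are arbitrarily large $m$ with $F(x_m)\le1+\inf_{k\ge m}F(x_k)$. For these $m$, (12) gives

$$\sup_{n\ge m}\|u_n-x_m\|^2\le\varepsilon_m+\sum_{k\ge m}\lambda_k.$$

Thus $\{u_n\}$ is Cauchy, and $x_n$ and $y_n$ converge strongly to a common limit. Since $\gamma_n\to0$, under either rule the step $\gamma_n/\theta$ is rejected at $y_n$ for infinitely many $n$. By Lemma 3, the limit belongs to $S_*$. $\square$

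We can now prove the main convergence theorem.

**Theorem 1.** Let Assumption 1 hold and $0<\delta<\delta_*$. Let $\{x_n\}$ be generated by Algorithm 2 with the restarted rule. If $0\le\beta_n\le\beta_*$ for all large $n$, then $\{x_n\}$ converges weakly to a point of $S_*$.

**Proof.** Write $b=\beta_*$ and $K=c(1-b)$. After discarding finitely many terms, we may assume that $\beta_n\le b$ for all $n$. Set

$$E_n(p):=\Phi_n(p)+Kt_n\|\Delta_n\|^2=\|u_n-p\|^2+r_n,\qquad r_n:=t_n(K+1-t_n)\|\Delta_n\|^2.$$

By (2), $K+1-t_n\ge K-\frac b{1-b}=\frac{b^2}{1-b}$. Also $Kt_n\le c<1$. Hence

$$b^2\|\Delta_n\|^2\le r_n\le\|\Delta_n\|^2.\tag{13}$$

We claim that, for all $p\in\operatorname{dom}g$,

$$E_{n+1}(p)+4\gamma_nt_{n+1}(F(x_{n+1})-F(p))+\frac{cb}2\|\Delta_{n+1}-\Delta_n\|^2\le E_n(p).\tag{14}$$

Fix $n$ and abbreviate $\beta=\beta_n$, $\Delta=\Delta_n$, $\Delta'=\Delta_{n+1}$ and $v=\hat x_n-y_n$. We have

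$$\|\hat x_n-p\|^2\ge\|y_n-p\|^2+\|v\|^2,\qquad x_{n+1}-y_n=\Delta'-\beta\Delta+v,\qquad\frac{t_n}{t_{n+1}}\ge\beta+1-b.$$

Therefore (7) and (10) yield

$$\frac{E_n(p)-E_{n+1}(p)}{t_{n+1}}\ge4\gamma_n(F(x_{n+1})-F(p))+Q,$$

where

$$Q=\|v\|^2+c\|\Delta'-\beta\Delta+v\|^2-K\|\Delta'\|^2+\big(K(\beta+1-b)-\beta(1+\beta)\big)\|\Delta\|^2.$$

We first remove $v$. If $\beta=0$, then $v=0$. If $\beta>0$, the projection inequality $\langle v,x_n-y_n\rangle\le0$ reads $\langle v,\Delta\rangle\ge\|v\|^2/\beta$. The terms of $Q$ containing $v$ then satisfy

$$\begin{aligned}(1+c)\|v\|^2+2c\langle v,\Delta'-\Delta\rangle+2c(1-\beta)\langle v,\Delta\rangle&\ge\frac{2c}\beta\|v\|^2+2c\langle v,\Delta'-\Delta\rangle\\&\ge-\frac{c\beta}2\|\Delta'-\Delta\|^2.\end{aligned}$$

Next, we use

$$\|\Delta'-\beta\Delta\|^2=(1-\beta)\|\Delta'\|^2-\beta(1-\beta)\|\Delta\|^2+\beta\|\Delta'-\Delta\|^2$$

and (2) to obtain

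$$\begin{aligned}Q&\ge\frac{c\beta}2\|\Delta'-\Delta\|^2+c(b-\beta)\|\Delta'\|^2+(b-\beta)(1+b+\beta-c\beta)\|\Delta\|^2\\&\ge\frac{c\beta}2\|\Delta'-\Delta\|^2+c(b-\beta)\big(\|\Delta'\|^2+\|\Delta\|^2\big)\ \ge\ \frac{cb}2\|\Delta'-\Delta\|^2.\end{aligned}$$

This proves (14).

Take $p\in S_*$. By (13) and (14), the sequences $\{u_n\}$ and $\{\Delta_n\}$ are bounded, and so is $\{x_n\}$. Moreover, $\Delta_{n+1}-\Delta_n\to0$. For each fixed $k$, it follows that $x_{n+k}-x_n-k\Delta_n\to0$, so

$$\limsup_n\|\Delta_n\|\le\frac2k\sup_n\|x_n\|.$$

Hence $\Delta_n\to0$, and consequently $t_n\Delta_n\to0$ and $r_n\to0$. Lemma 5 completes the proof. $\square$

Since C2 implies $\beta_n\to0$, Theorem 1 contains [1, Theorem 1]. For all tolerances $\delta<\frac18$ allowed there, $\beta_*>0.19$.

### 3.2. Complexity

Theorem 2 of [1] gives the estimate $e_n=O(1/t_n^2)$. Under C2, however, $t_n\to1$, so this bound does not tend to zero. The next theorem gives a rate, with no monotonicity assumption on the step sizes.

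**Theorem 2.** Under the hypotheses of Theorem 1, suppose that C1 holds. Then

$$F(x_n)-F_*=o(1/n)\qquad\text{and}\qquad\|x_n-x_{n-1}\|^2=o(1/n).$$

**Proof.** We keep the notation of the preceding proof and put $\gamma=\inf\gamma_n$. By (14), $\sum e_n<\infty$. Inequality (7) with $p=x_n$ gives

$$\|\Delta_{n+1}\|^2\le\beta_n^2\|\Delta_n\|^2+4\gamma_n(e_n-e_{n+1}).\tag{15}$$

Since $\gamma_n\le\sigma$, it follows that $\sum\|\Delta_n\|^2<\infty$. For $m\le n$, put

$$U^\pm=\sum_{k=m+1}^n(e_k-e_m)_\pm,\qquad W=\sum_{k=m+1}^n\|\Delta_k\|^2.$$

We sum (14) with $p=x_m$, using $t_k\le2$, $E_n(x_m)\ge0$ and $E_m(x_m)\le2\|\Delta_m\|^2$. We also sum (15), using $e_k-e_{k+1}\le(e_k-e_m)_++(e_{k+1}-e_m)_-$. The results are

$$4\gamma U^+\le2\|\Delta_m\|^2+8\sigma U^-,\qquad(1-b^2)W\le\|\Delta_m\|^2+4\sigma(U^++U^-).$$

Thus there is $M>0$, independent of $m$ and $n$, such that

$$U^++W\le M(\|\Delta_m\|^2+U^-).$$

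Let $V_k=e_k+\|\Delta_k\|^2/(2M)$, and let $m$ minimize $V_k$ over $n/2\le k\le n$. Since $\sum V_k<\infty$, we have $V_m=o(1/n)$. Minimality gives $U^-\le W/(2M)$, and hence $U^++W\le2M\|\Delta_m\|^2$. Therefore

$$e_n+\|\Delta_n\|^2\le e_m+(2M+1)\|\Delta_m\|^2=o(1/n).\qquad\square$$

### 3.3. The Warm-Started Rule

With nonincreasing step sizes, much larger inertial parameters are admissible.

**Theorem 3.** Let Assumption 1 hold and $0<\delta<\delta_*$. Let $\{x_n\}$ be generated by Algorithm 2 with the warm-started rule. Suppose that either

(i) $\limsup\beta_n<1$, or

(ii) $\beta_n=(t_n-1)/t_{n+1}$, where $1\le t_n\le t_{n+1}$ and $t_{n+1}^2-t_n^2\le\mu t_{n+1}$ for all $n$ and a fixed $\mu\in[0,1)$.

Then $\{x_n\}$ converges weakly to a point of $S_*$. In case (ii), $\gamma_{n-1}t_n^2(F(x_n)-F_*)\to0$.

**Proof.** Put $a_n=4\gamma_{n-1}e_n$. By Lemma 4, for all $p\in\operatorname{dom}g$,

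$$\|x_{n+1}-p\|^2+4\gamma_n(F(x_{n+1})-F(p))\le\|\hat x_n-p\|^2.\tag{16}$$

Taking $p=x_n$ and using $\gamma_n\le\gamma_{n-1}$, we get

$$\|\Delta_{n+1}\|^2+a_{n+1}\le\beta_n^2\|\Delta_n\|^2+a_n.\tag{17}$$

We claim that

$$\sum_nt_n\|\Delta_n\|^2<\infty\qquad\text{and}\qquad t_n\Delta_n\to0.\tag{18}$$

In case (i), we may assume that $\sup\beta_n<1$ and take the bounded weights described after (9). Then (18) follows by summing (17).

In case (ii), fix $x^*\in S_*$ and use (16) with $p=(1-1/t_{n+1})x_n+x^*/t_{n+1}$. After multiplication by $t_{n+1}^2$, convexity gives

$$\begin{aligned}\|u_{n+1}-x^*\|^2+t_{n+1}^2a_{n+1}&\le\|u_n-x^*\|^2+(t_{n+1}^2-t_{n+1})a_n\\&\le\|u_n-x^*\|^2+t_n^2a_n-(1-\mu)t_{n+1}a_n.\end{aligned}$$

Hence $\sum t_{n+1}a_n<\infty$. Let $W_n=t_n^2(\|\Delta_n\|^2+a_n)$. Multiplying (17) by $t_{n+1}^2$ yields

$$W_{n+1}\le W_n-t_n\|\Delta_n\|^2+\mu t_{n+1}a_n.$$

Thus $\{W_n\}$ converges, $\sum t_n\|\Delta_n\|^2<\infty$, and $\sum W_n/t_n<\infty$. Since $t_{n+1}-t_n\le\mu$, we have $\sum1/t_n=\infty$, and so $W_n\to0$. This proves (18) and the stated rate.

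In both cases, $t_{n+1}\beta_n(1+\beta_n)\le2t_n$. Therefore (10) and (16) give (11) with

$$r_n=2\sum_{k\ge n}t_k\|\Delta_k\|^2-t_n(t_n-1)\|\Delta_n\|^2.$$

By (18), $r_n\to0$, and Lemma 5 applies. $\square$

**Remark 1.** In Theorems 1 and 3, C1 holds automatically if $\nabla f$ is Lipschitz on bounded subsets of $C$. Indeed, $\{y_n\}$ is bounded, and for $x^*\in S_*$ and $\alpha\le\sigma$,

$$\|J_\alpha v-x^*\|\le\|v-x^*\|+\sigma\|\nabla f(v)-\nabla f(x^*)\|.$$

So the $y_n$ and all trial points lie in one bounded set. If $L>0$ is a Lipschitz constant there, every $\alpha\le\min\{\sigma,2\delta/L\}$ is accepted.

Condition (ii) includes $\beta_n=(n-1)/(n+a)$ for $a>2$, with $t_n=(n+a-1)/a$ and $\mu=2/a$. Under C1, the rate is then $o(1/n^2)$.

### 3.4. Sharpness of the Inertial Bound

**Theorem 4.** Let $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac12)$ and $\beta\in(0,1)$, and suppose that $\beta(1+\beta)>c(1-\beta)^2$. Then there exist a finite-dimensional space $H$, a convex function $f$ with globally Lipschitz gradient, a real-valued polyhedral convex function $g$, and starting points, such that $S_*\ne\emptyset$ and the following holds. Algorithm 2 with the restarted rule and $\beta_n\equiv\beta$ generates a nonconstant periodic sequence with no term in $S_*$. In particular, its step sizes satisfy C1.

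We first construct the orbit and the affine pieces of $f$ and $g$. The orbit spirals slowly outwards from $x_0$ to a negative multiple of $x_0$, and then returns to its initial state in three steps. We call $y_n,z_n,x_{n+1}$ the *points of step $n$*.

**Lemma 6.** Under the hypotheses of Theorem 4, there exist an integer $N$, a finite-dimensional Euclidean space $X$, and a nonconstant sequence $\{x_n\}_{n\ge0}\subset X$ of period $N+2$ with the following property. Put $y_n=x_n+\beta(x_n-x_{n-1})$. For $1\le n\le N+2$, there are $z_n\in X$ and affine functions $\ell_{n,1},\dots,\ell_{n,4}$ on $X$, with gradients $G_{n,i}$, such that:

**(a)** $y_n-z_n=G_{n,1}+G_{n,3}$, $\ z_n-x_{n+1}=G_{n,2}+G_{n,4}$, and $\|G_{n,1}-G_{n,2}\|<2\delta\|y_n-x_{n+1}\|$.

**(b)** For $n<N$,

- $\ell_{n,1}>\max\{\ell_{n,2},0\}$ at $y_n$;
- $\ell_{n,2}>\max\{\ell_{n,1},0\}$ at $z_n$ and $x_{n+1}$;
- $\ell_{n,3}>\max\{\ell_{n,4},0\}$ at $z_n$;
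- $\ell_{n,4}>\max\{\ell_{n,3},0\}$ at $x_{n+1}$.

For $n\ge N$, the four functions coincide and are positive at the points of step $n$. They are the same for $n=N+1$ and $n=N+2$.

**(c)** Every $\ell_{n,i}$ is negative at $0$. If $1\le j\le N$, and either $n<j$ or $n>N$, then $\ell_{n,i}$ is negative at the points of step $j$.

**Proof.** *Step 1: constants.* Put $q=(1-2\delta)/4$, so that $(1-c)/2=2\delta+2q^2$. By the hypothesis on $\beta$, we can choose $\kappa\in(0,\beta/4]$ such that the number $\nu$ defined by

$$1-2\nu=\frac{\beta(1+\beta)-2\kappa(1-\beta)}{(1-\beta)^2}$$

satisfies $\nu<2\delta+2q^2$. Define $\psi_i(\lambda)=a_i\lambda+\chi_i$ by

$$\begin{aligned}\psi_1(\lambda)&=2\delta\lambda-2\delta+2\eta,&\psi_2(\lambda)&=\eta\lambda+\eta^2,\\\psi_3(\lambda)&=3q\lambda-2q^2+\eta,&\psi_4(\lambda)&=(q-\eta)\lambda+\eta^2.\end{aligned}$$

Then $\sum a_i=1$. Fix $\eta\in(0,\frac18)$ so small that $\eta<2\delta$, all $a_i>0$, $\nu+\sum\chi_i+3\eta<0$, and

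$$\begin{gathered}\psi_1(1)>\psi_2(1)>0,\qquad\psi_2(\lambda)>0>\psi_1(\lambda)\ \ (\lambda=0,q),\\\psi_3(q)>\psi_4(q)>0,\qquad\psi_4(0)>0>\psi_3(0),\qquad\psi_i(-\beta)<0<\psi_i(1)\ \ (1\le i\le4).\end{gathered}\tag{19}$$

Set $\mu_i=a_i\nu+\chi_i+\eta$ for $i=1,2,4$, and $\mu_3=-\mu_1-\mu_2-\mu_4$. Then

$$a_i\nu+\chi_i-\mu_i<0\qquad(1\le i\le4).\tag{20}$$

*Step 2: the orbit.* For a large integer $N$, put

$$R=\frac{2+\beta}\beta,\qquad h=\sqrt{\frac{\ln R}{\kappa N}},\qquad\rho=e^{\kappa h^2},\qquad T=Nh.$$

Then $\rho^N=R$, while $h\to0$ and $T\to\infty$ as $N\to\infty$. All assertions below are for sufficiently large $N$. The constants in $O(\cdot)$ are independent of $N$ and of the step indices.

Let $w$ be the curve (6) with half-period $T$. Define

$$x_n=\rho^nw(nh)\quad(0\le n\le N),\qquad x_{N+1}=-\frac{x_1}{1+2\beta}=\frac{\rho\,w((N+1)h)}{1+2\beta},$$

and extend the sequence with period $N+2$. Let $X$ be its span. Note that $x_N=-Rx_0$.

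For $n\ge N$, let $z_n=(y_n+x_{n+1})/2$. For $1\le n<N$, abbreviate $x=x_{n+1}$, $d=y_n-x$, $s_n=(n+1)h$ and $\omega=(1-\beta)^2h^2$, and define

$$G_{n,i}=a_id+\mu_i\omega x,\qquad\ell_{n,i}(v)=\langle G_{n,i},v-x\rangle+\chi_i\omega\|x\|^2,\qquad z_n=x+G_{n,2}+G_{n,4}.$$

*Step 3: properties (a) and (b) for $n<N$.* We have $1\le\|x\|\le R$. By (6) and Taylor's formula,

$$d=-(1-\beta)h\|x\|\,w'(s_n)+O(h^2),\qquad\|d\|^2=\omega\|x\|^2+O(h^3).\tag{21}$$

Since $\sum_iG_{n,i}=d$ and $\|G_{n,1}-G_{n,2}\|=(2\delta-\eta)\|d\|+O(h^2)$, property (a) holds. Moreover,

$$\begin{aligned}\|y_n\|^2&=(1+\beta)\|x_n\|^2-\beta\|x_{n-1}\|^2+\beta(1+\beta)\|x_n-x_{n-1}\|^2\\&=\|x\|^2\big(1+(1-2\nu)\omega\big)+O(h^3),\end{aligned}$$

so $\langle d,x\rangle=-\nu\omega\|x\|^2+O(h^3)$. As $G_{n,i}=O(h)$, we obtain, for bounded $\lambda$,

$$\begin{aligned}\ell_{n,i}\big(x+\lambda d+O(h^2)\big)&=\omega\|x\|^2\psi_i(\lambda)+O(h^3),\\\ell_{n,i}(0)&=\omega\|x\|^2(a_i\nu+\chi_i-\mu_i)+O(h^3).\end{aligned}\tag{22}$$

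The points $y_n,z_n,x_{n+1}$ correspond to $\lambda=1,q,0$. Hence (19) gives (b), and (20) gives $\ell_{n,i}(0)<0$.

From $z_n=x+qd+(\mu_2+\mu_4)\omega x$, we also get $\|z_n\|^2=\|x\|^2(1+(q^2+4\eta+4\eta^2)\omega)+O(h^3)$. Thus each point $P$ of a step $n<N$ satisfies

$$\|P\|^2\le\|x_{n+1}\|^2\big(1+(1+\beta)h^2\big).\tag{23}$$

*Step 4: property (c) for $n<j\le N$.* By construction, a point $P$ of a step $j\le N$ has the form $P=\sum_{l=j-1}^{j+1}p_l\,w(lh)$ with bounded coefficients. Put $\Gamma=\sum p_l$ and $s=\Gamma^{-1}\sum p_l\,lh$. The definitions give

$$\begin{gathered}P=\Gamma w(s)+O(h^2),\qquad\tfrac13\le\Gamma\le\rho^j+O(h^2),\\(j+\beta)h-O(h^2)\le s\le(j+1)h+O(h^2).\end{gathered}\tag{24}$$

If $j<N$, then $\Gamma=\rho^j+O(h^2)$.

Let $1\le n<j$, keep the abbreviations $x,d$ for step $n$, and put $u=s-s_n$. Then $\beta h-O(h^2)\le u\le T-h+O(h^2)$. We can write $G_{n,i}=\sum_{l=-2}^0b_l\,w(s_n+lh)$, with bounded coefficients satisfying

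$$\sum b_l=O(h^2),\qquad\sum l\,b_l=-a_i(1-\beta)\|x\|+O(h^2).$$

By (4), $|\operatorname{cn}''|=O(\operatorname{dn}u)$ within distance $O(h)$ of $u$. Taylor's formula and the definition of $s$ give

$$\langle w(s_n+lh),P\rangle=\Gamma(\operatorname{cn}u-lh\operatorname{cn}'u)+O(h^2\operatorname{dn}u),$$

and hence

$$\langle G_{n,i},P\rangle=-h\operatorname{dn}u\,\big(\Gamma a_i(1-\beta)\|x\|\operatorname{sn}u+O(h)\big).$$

By (5), we can fix a constant $A$, independent of $N$, such that this is negative for $Ah\le u\le T-Ah$. In that range, $\ell_{n,i}(P)=\ell_{n,i}(0)+\langle G_{n,i},P\rangle<0$. Two ranges remain; in both we put $\Gamma'=\Gamma/\|x\|$.

If $u<Ah$, then (21) and (24) give $P=\Gamma'(x+\lambda d)+O(h^2)$, where $\lambda=-u/((1-\beta)h)$ is bounded and at most $-\beta$. Here $j-n$ is bounded, so $0<\Gamma'\le1+O(h^2)$. By (19), (20) and (22),

$$\ell_{n,i}(P)=\Gamma'\ell_{n,i}(x+\lambda d)+(1-\Gamma')\ell_{n,i}(0)+O(h^3)<0.$$

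If $u>T-Ah$, then $w(s)=-w(s-T)$ gives $P=-\Gamma'(x+\lambda d)+O(h^2)$, where $\lambda=(T-u)/((1-\beta)h)$ is bounded and at least $1$. By the same three formulas,

$$\ell_{n,i}(P)=-\Gamma'\ell_{n,i}(x+\lambda d)+(1+\Gamma')\ell_{n,i}(0)+O(h^3)<0.$$

*Step 5: the functions for $n=N$.* Put $d_N=y_N-x_{N+1}$. Since

$$d_N=-\Big(R-\frac1{1+2\beta}\Big)x_0+O(h),\qquad x_{N+1}=-\frac{x_0}{1+2\beta}+O(h),$$

we have $\langle d_N,x_{N+1}\rangle>0$. Thus $\ell_{N,i}(v):=\frac14\langle d_N,v-\frac12x_{N+1}\rangle$ satisfies (a)–(c).

*Step 6: the functions for $n=N+1,N+2$.* Let $D=(1+2\beta)x_0-x_1$. The choice of $R$ and $x_{N+1}$ gives the exact identities

$$y_{N+1}-x_0=y_{N+2}-x_1=\frac{1+\beta}{1+2\beta}D=:\bar d.$$

It suffices to prove that

$$\langle D,x_0-x_1\rangle>0\quad\text{and}\quad\langle D,P-x_1\rangle<0\tag{25}$$

for $P=0$ and for every point $P$ of the steps $1,\dots,N$. Indeed, $\ell_{n,i}(v):=\frac14\langle\bar d,v-x_1\rangle+\iota$ then satisfies (a)–(c) for small $\iota>0$.

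We have $\langle D,x_1\rangle=2\beta+O(h^2)$, which settles $P=0$. Let $P$ be as in (24), and put $\tau=s+h/(2\beta)\in[jh,3T/2]$. Since $D=2\beta w(-h/(2\beta))+O(h^2)$, (5) gives

$$\langle D,P\rangle=2\beta\Gamma\operatorname{cn}\tau+O(h^2)\le\frac{2\beta e^{\kappa h\tau}}{\cosh\tau}+O(h^2).$$

Now $\ln\cosh\tau\ge\frac13\min\{\tau^2,\tau\}$, and $\kappa h\tau\le\frac16\min\{\tau^2,\tau\}$ when $j\ge2$. If $j\ge B\ge2$ and $Bh\le1$, it follows that

$$\langle D,P\rangle\le2\beta e^{-B^2h^2/6}+O(h^2),$$

with an error constant independent of $B$. Fixing $B$ large proves the second inequality in (25) for $j\ge B$.

For the remaining points, we use the identity

$$2\langle D,P-x_1\rangle=2\beta(\|P\|^2-\|x_1\|^2)-(1+2\beta)\big(\|P-x_0\|^2-\|x_1-x_0\|^2\big)+\|P-x_1\|^2.$$

For $P=x_0$, it gives $\langle D,x_0-x_1\rangle=(1+\beta-2\beta\kappa)h^2+O(h^3)>0$.

For $j<B$, write $s=(1+\zeta)h$, so that $\zeta\ge j-1+\beta-O(h)$. Up to $O(h^3)$, we have $\|P-x_0\|^2=(1+\zeta)^2h^2$ and $\|P-x_1\|^2=\zeta^2h^2$. By (23) and $\kappa\le\beta/4$,

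$$\begin{aligned}h^{-2}\langle D,P-x_1\rangle&\le\beta(2\kappa j+1+\beta)-(1+2\beta)\zeta-\beta\zeta^2+O(h)\\&\le2\beta\kappa j-\beta^2-(1+2\beta)(j-1)+O(h)\ \le\ -\tfrac12\beta^2+O(h).\end{aligned}$$

This proves (25). $\square$

It remains to make the line search choose the required step sizes. One additional coordinate is enough.

**Proof of Theorem 4.** Fix the data of Lemma 6. Choose $\gamma_N,\gamma_{N-1},\dots,\gamma_1$, and finally $\gamma_{N+1}=\gamma_{N+2}$, in this order, from $\{\sigma\theta^k:k\ge0\}$.

At the points of step $n$, the functions whose step sizes are chosen later are negative, by (c). The functions designated in (b) are positive there. After division by a sufficiently small $\gamma_n$, they therefore exceed all functions $\ell_{j,i}/\gamma_j$ fixed earlier. We choose each $\gamma_n$ this small.

On $H=X\times\mathbb R$, define

$$g(v,\xi)=\max\Big\{0,\ \max_{n,\ i\in\{3,4\}}\frac{\ell_{n,i}(v)}{\gamma_n}\Big\},\qquad f_0(v,\xi)=\max\Big\{0,\ \max_{n,\ i\in\{1,2\}}\frac{\ell_{n,i}(v)+2\varepsilon|\xi|}{\gamma_n}\Big\}.$$

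Put $\mathbf x_n=(x_n,-\varepsilon)$, $\mathbf y_n=(y_n,-\varepsilon)$ and $\mathbf z_n=(z_n,\varepsilon)$. For small $\varepsilon>0$, the function $f_0$ is affine near each of these points, and $g$ is affine near each $\mathbf z_n$ and $\mathbf x_{n+1}$. Both functions vanish near the origin.

Let $f_1$ be the convolution of $f_0$ with a smooth, even probability density of sufficiently small support. Then $f_1$ is convex and nonnegative, has a Lipschitz gradient, and agrees with $f_0$ near these points and near the origin. For $M>0$, set

$$f(v,\xi)=f_1(v,\xi)+\frac M2\big((\xi-\varepsilon/\theta)_+\big)^2.$$

Then $\min F=F(0)=0$, whereas $F(\mathbf x_n)>0$ for all $n$. By construction,

$$\gamma_n\nabla f(\mathbf y_n)=(G_{n,1},-2\varepsilon),\quad\gamma_n\nabla f(\mathbf z_n)=(G_{n,2},2\varepsilon),\quad\gamma_n\nabla f(\mathbf x_{n+1})=(G_{n,2},-2\varepsilon),$$
$$\gamma_n\nabla g(\mathbf z_n)=(G_{n,3},0),\qquad\gamma_n\nabla g(\mathbf x_{n+1})=(G_{n,4},0).$$

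By (a) and Lemma 1, $J_{\gamma_n}\mathbf y_n=\mathbf z_n$ and $J_{\gamma_n}\mathbf z_n=\mathbf x_{n+1}$. For $\alpha=\gamma_n$, the left side of (3) is at most $\|G_{n,1}-G_{n,2}\|+8\varepsilon$, and the right side is at least $2\delta\|y_n-x_{n+1}\|$. By (a), we may fix $\varepsilon$ so small that every $\gamma_n$ is accepted at $\mathbf y_n$, for every $M$.

Now let $\alpha\ge\gamma_n/\theta$, $\mathbf z=J_\alpha\mathbf y_n$ and $\mathbf x=J_\alpha\mathbf z$. Since $g$ does not depend on $\xi$, the last coordinate of $\mathbf z$ is

$$-\varepsilon+\frac{2\varepsilon\alpha}{\gamma_n}\ge\frac\varepsilon\theta+\varepsilon\Big(\frac1\theta-1\Big).$$

Let $\Lambda$ be the sum of the Lipschitz constants of $f_0$ and $g$. Then

$$\Theta:=\|\nabla f(\mathbf z)-\nabla f(\mathbf y_n)\|\ge M\varepsilon(1/\theta-1)-2\Lambda,$$

while $\|\mathbf z-\mathbf y_n\|\le\alpha\Lambda$ and $\|\mathbf x-\mathbf z\|\le\alpha(\Theta+\Lambda)$. Acceptance of $\alpha$ would imply $(1-2\delta)\Theta\le4\delta\Lambda$, which is false for large $M$.

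Hence $\mathrm{LS}(\mathbf y_n,\sigma,\theta,\delta)=\gamma_n$. Since $C=H$ and $\mathbf y_n=\mathbf x_n+\beta(\mathbf x_n-\mathbf x_{n-1})$, Algorithm 2 started from $\mathbf x_0,\mathbf x_1$ generates $\{\mathbf x_n\}$. $\square$

For a constant $\beta\ge1$, both rules fail when $f=g=0$ and $x_0\ne x_1$. Theorems 1, 3 and 4 therefore give the following characterization.

**Corollary 1.** Fix $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\delta_*)$ and $\beta_n\equiv\beta\ge0$. With the restarted rule, Algorithm 2 converges weakly to a solution for every problem satisfying Assumption 1 and all starting points if and only if $\beta\le\beta_*$. With the warm-started rule, this holds if and only if $\beta<1$.

Theorem 4 also shows that, for $\delta_*\le\delta<\frac12$, no positive constant inertial parameter guarantees convergence under the restarted rule.

## 4. Applications to Data Classification and Image Restoration Problems

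The classification and restoration experiments in [1] solve the case $r=2$ of

$$\min_{x\in\mathbb R^d}\ \|Ax-b\|_r^r+\lambda\|x\|_1,\qquad r>1,\quad\lambda>0,$$

with $\delta=0.1$. Assumption 1 holds for every $r>1$, although the gradient of the loss need not be locally Lipschitz when $r<2$. For this tolerance, $c=0.44$ and $\beta_*=0.2196\ldots$

Under the restarted rule, the iterates converge for any parameters $\beta_n\in[0,0.219]$. If $r\ge2$, the objective error is $o(1/n)$, by Theorem 2 and Remark 1.

In [1], the values $\beta_n=0.9$ and $\beta_n=0.95$ are replaced by a summable sequence after 1000 iterations. Under the warm-started rule, Theorem 3 guarantees convergence if they are kept throughout. It also allows $\beta_n=(n-1)/(n+3)$, with objective error $o(1/n^2)$ when $r\ge2$.

These are theoretical guarantees, and we report no experiments. Theorem 4 is a worst-case statement and does not assert that this particular model produces cycles.

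## 5. Conclusions

For $0<\delta<\delta_*$, the number $\beta_*$ is the largest bound on the inertial parameters that guarantees weak convergence of the algorithm of [1]. Up to and including this bound, a continuous gradient and the existence of a solution suffice. Above it, the method can cycle on a finite-dimensional problem with a Lipschitz gradient. Starting each line search from the previous step size permits every constant parameter in $[0,1)$, as well as the parameters of Theorem 3(ii), which may tend to $1$.

The dimension in Theorem 4 depends on $\beta$ and $\delta$, and we have not determined the best bound in a fixed dimension. Theorem 3 does not cover the original FISTA parameters, which correspond to $\mu=1$.

## References

1. Chumpungam, D.; Sarnmeta, P.; Suantai, S. A new forward–backward algorithm with line search and inertial techniques for convex minimization problems with applications. *Mathematics* **2021**, *9*, 1562.
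2. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
3. Chambolle, A.; Dossal, C. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* **2015**, *166*, 968–982.
4. Attouch, H.; Cabot, A. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **2018**, *28*, 849–874.
5. Jang, U.; Ryu, E.K. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513, 2025.
6. Boţ, R.I.; Fadili, J.; Nguyen, D.-K. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.
7. Bonettini, S.; Porta, F.; Ruggiero, V. A variable metric forward-backward method with extrapolation. *SIAM J. Sci. Comput.* **2016**, *38*, A2558–A2584.
8. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
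9. Salzo, S. The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* **2017**, *27*, 2153–2181.
10. Atenas, F.; Briceño-Arias, L.; Guerrero, P.; Roldán, F. Primal-dual line search for splitting algorithms beyond Lipschitz continuity. arXiv:2611.37894, 2026.
11. Kankam, K.; Pholasa, N.; Cholamjiak, P. On convergence and complexity of the modified forward–backward method involving new linesearches for convex minimization. *Math. Methods Appl. Sci.* **2019**, *42*, 1352–1362.
12. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
13. Maulén, J.J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791, 2022.
14. Shamir, O.; Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proceedings of the 30th International Conference on Machine Learning*, 2013; pp. 71–79.
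15. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. arXiv:2303.10503, 2023.
16. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
17. Bauschke, H.H.; Tung, T.T. FISTA converges only weakly. arXiv:2612.10287, 2026.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
19. Olver, F.W.J.; Lozier, D.W.; Boisvert, R.F.; Clark, C.W. (Eds.) *NIST Handbook of Mathematical Functions*; Cambridge University Press: New York, NY, USA, 2010.
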